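# Level Crossings between Memories in the Quantum Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the retrieval phase of the Hopfield model all stored patterns have the same free energy per spin, so the macroscopic theory does not say which of them is realized in equilibrium. We ask whether a transverse field and a temperature make the same choice, and whether the ground state can be a superposition of different memories. We treat $N$ spins and $p$ random binary patterns rigorously, for $\sqrt N\le p\le\alpha_0N$ with $\alpha_0$ small, and for fields and temperatures in a fixed compact subinterval of $(0,1)$. The answer changes when $p$ is of order $N/\log N$. Below this scale, with probability tending to one, the same memory is selected at every field and at any given temperature. At this scale the lowest levels converge to a Poisson family of straight lines, and the probability of meeting a superposition has an explicit limit. Above it, two states with different single-spin susceptibilities select different memories, provided that $p/N$ is small in terms of the difference. Between two such fields the ground state passes through a superposition of memories, where the gap in the symmetric sector is exponentially small in $N$.

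KEYWORDS: Hopfield model, transverse field, macroscopic superposition, level crossing, chaos, extreme values

## 1. Introduction

The equilibrium theory of associative memory rests on the analysis of the Hopfield model by Amit, Gutfreund and Sompolinsky [1]. At low temperature and small load $\alpha=p/N$, the Gibbs state concentrates near the stored patterns and their negatives [2, 3]. Nishimori and Nonomura [4] replaced the temperature $T$ by a transverse field $\Delta$. Up to a constant, their Hamiltonian is

$$H=-\frac1{2N}\sum_{\mu=1}^p\Big(\sum_{i=1}^N\xi_i^\mu\sigma_i^z\Big)^2-\Delta\sum_{i=1}^N\sigma_i^x .\tag{1.1}$$

They drew two conclusions. The field acts on macroscopic variables almost as the temperature does, and quantum fluctuations do not produce a coexistence of macroscopically distinct states. The free energy per spin has since been studied rigorously at small load [5] and by replicas without the static approximation [6].

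That quantity is the same for all memories. Which memory is present is decided by much smaller differences in the total energy, and both conclusions can be tested at this finer level. Does the ground state at field $\Delta$ choose the same memory as the classical network at temperature $T$? As $\Delta$ varies, can the ground state become a superposition of different memories, and not merely of one pattern and its negative?

Earlier answers concern few patterns. For the classical model, Külske [7] found the random weights of the memories at fixed $p$. Bovier and Mason [8] proved that a single memory dominates when $p\to\infty$ and $p^2\log p=o(N)$. In these regimes the memories are ranked by their squared overlaps with the other patterns, whatever the temperature. For the quantum model, Knysh [9] found avoided crossings with two Gaussian patterns, and argued that finitely many binary patterns give none. Koh [10] reported crossings between memories in particular finite samples.

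We show that the answer depends on $\alpha\log N$. Throughout, $p\ge\sqrt N$, the load is small, and $\Delta$ and $T$ stay away from 0 and 1. If $\alpha\log N\to0$, both conclusions of [4] hold at this finer level. If $\alpha\log N$ has a positive finite limit, both fail with a positive probability that we compute. If $\alpha\log N\to\infty$, superpositions occur with probability tending to one, in any given range of fields once $\alpha$ is small enough. This includes a fixed small load. The mechanism resembles the crossing of levels with random energies and entropies, which Krzakala and Martin [11] postulated as a model of temperature chaos. Here the random lines are derived from (1.1).

In §2 we determine the free energies of the individual memories to the accuracy needed for ranking them. Bounded $\alpha\log N$ is treated in §3 and divergent $\alpha\log N$ in §4. The results are discussed in §5. Three appendices contain the technical estimates.

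## 2. Free Energies of the Memories

### 2.1 Formulation

Let $\xi$ be the $N\times p$ matrix of independent uniform signs, with rows $\xi_i$ and columns $\xi^\mu$. Write $\sigma_i=\sigma_i^z$, and let $\mathbf m=\xi^{\mathsf T}\sigma/N$ be the vector of overlaps $m_\mu$.

Fix a compact interval $I\subset(0,1)$. A *state* is either the ground state of (1.1) at a field $\Delta\in I$, or the classical Gibbs state ($\Delta=0$) at a temperature $T\in I$. In the two cases we put

$$\phi(h)=\sqrt{h^2+\Delta^2}\qquad\text{and}\qquad\phi(h)=T\log 2\cosh(h/T).$$

Let $m>0$ solve $m=\phi'(m)$, and define

$$\chi=\phi''(m)\in(0,1),\qquad\gamma=\frac{\chi}{1-\chi}.\tag{2.1}$$

The single-spin susceptibility $\chi$ equals $\Delta^2=1-m^2$ in the quantum case and $(1-m^2)/T$ in the classical case.

The *weight* $w_\mu$ of memory $\mu$ is the probability that a measurement of $\sigma$ makes $\mu$ the first index maximizing $|m_\mu|$. A pattern and its negative thus count as one memory. We call the ground state *split* if no weight exceeds $1/2$. By the Perron–Frobenius theorem the ground state is unique, is symmetric under global spin reversal, and depends continuously on $\Delta$.

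We always assume that $\sqrt N\le p\le\alpha_0N$ and that $N$ is large. The constants $c,C$ and the small constant $\alpha_0$ depend only on $I$. A quantity is *negligible* if it is $O(e^{-N^c})$. Such terms are omitted when they accompany errors of polynomial size.

We use two standard facts about independent signs [15]. A polynomial of bounded degree exceeds $N^\epsilon$ times its $L^2$ norm with negligible probability, for each fixed $\epsilon>0$. A polynomial of degree two has $L^2$ norm at most nine times its $L^1$ norm. We refer to both as hypercontractivity.

### 2.2 Localization and fluctuations

Set

$$\ell=\log(1/\alpha),\qquad r=\alpha^{1/5},\qquad\delta=\ell r,\qquad Q=\xi^{\mathsf T}\xi/N-1 .$$

When studying the first memory we use the gauge transformation $\sigma_i\to\xi_i^1\sigma_i$. Then $\xi_i=(1,\eta_i)$, where $\eta$ is an $N\times(p-1)$ matrix of independent signs. We write

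$$\mathbf m=(m_1,\mathbf m_\perp),\qquad b=\eta^{\mathsf T}\mathbf 1/N,\qquad\tilde Q=\eta^{\mathsf T}\eta/N-1 .$$

The truncation of a number $x$ to $[-\ell,\ell]$ is denoted by $[x]$.

**Lemma 1.** *Except with negligible probability, the following hold for all unit vectors $v$:*

$$\|Q\|\le C\sqrt\alpha,\qquad\max|Q_{\mu\nu}|\le N^{-2/5},\tag{2.2}$$

$$\sum_i(|\xi_i\cdot v|-\ell)_+^2\le Cp,\tag{2.3}$$

$$\Big|\frac1N\sum_i|\xi_i\cdot v|-\mathbb E|\xi_1\cdot v|\Big|\le C\ell\sqrt\alpha,\tag{2.4}$$

$$\Big\|\frac1N\sum_i[\eta_i\cdot v]\,\eta_i\eta_i^{\mathsf T}\Big\|\le C\ell^2\sqrt\alpha.\tag{2.5}$$

We call such patterns *good*. To isolate one memory, let $m_*$ be the least value of $m$ over all states, and define

$$H_\mu=H+N\,\mathbb 1\{m_\mu<m_*/2\},\qquad F_\mu=-\beta^{-1}\log\operatorname{Tr}e^{-\beta H_\mu}.\tag{2.6}$$

Here $\beta=1/T$ in the classical case and $\beta=N^2$ in the quantum case. In the latter case $F_\mu$ is within $1/N$ of the lowest eigenvalue of $H_\mu$. We call an eigenvector of $H_1$ *low* if its energy is within 1 of the lowest. The other eigenvectors have negligible total Gibbs weight.

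**Lemma 2.** *The following hold for good patterns.*

*(i) In every state, $\mathbf m$ lies within distance $r$ of one of the points $\pm me_\mu$, except with negligible probability. In the Gibbs state of $H_1$, and in each low eigenvector, the same holds with the single point $me_1$.*

*(ii) The memories with $F_\mu\ge\min_\nu F_\nu+\log^2N$ have total weight $o(1)$, uniformly over the states.*

*(iii) If the ground state is split, the gap of $H$ in the symmetric sector is at most $e^{-cN}$.*

Lemmas 1 and 2 are proved in Appendix A. For the rest of §2, $\langle\cdot\rangle$ denotes the Gibbs state of $H_1$ at the above $\beta$. The static susceptibility of an observable $A$ is the nonnegative quadratic form

$$\mathcal X(A)=\partial_h^2\big(\beta^{-1}\log\operatorname{Tr}e^{-\beta(H_1-hA)}\big)\Big|_{h=0}.$$

**Lemma 3.** *For good patterns, every vector $v$ and every real symmetric matrix $W$,*

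$$\operatorname{Var}(v\cdot\sigma)\le C|v|^2,\qquad\mathcal X(\sigma^{\mathsf T}W\sigma)\le C\big(\langle|W\sigma|^2\rangle+\|W\|_F^2\big).\tag{2.7}$$

*This remains true if one entry of $\eta$ is replaced by a number in $[-1,1]$.*

The proof is in Appendix B.

### 2.3 Equation of state

**Lemma 4.** *For good patterns, with errors measured in the Euclidean norm,*

$$\langle\mathbf m_\perp\rangle=\frac m{1-\chi}(b+\gamma\tilde Qb)+O(\ell\delta\alpha),\qquad\langle\sigma\rangle=m(\mathbf 1+\gamma\eta b)+O(\delta\sqrt p).\tag{2.8}$$

*Proof.* Put $\mathbf v=\mathbf m-me_1$ and $d_i=\xi_i\cdot\mathbf v-\alpha\sigma_i$. The local field on spin $i$ is $m+d_i$, and $d_i$ does not depend on $\sigma_i$. Write $\|g\|=\langle g^2\rangle^{1/2}$ and

$$\Theta=p+N\langle|\mathbf v|^2\rangle,\qquad k_i=\delta\|d_i\|+\|(|d_i|-2\delta)_+\|.$$

By (2.2), $\sum_i\|d_i\|^2\le C\Theta$. When $|\mathbf v|\le r$, (2.3) gives $\sum_i(|d_i|-2\delta)_+^2\le Cpr^2$. Hence $\sum_ik_i^2\le C\delta^2\Theta$.

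We claim that the deviation from linear response, $\varepsilon_i=\langle\sigma_i\rangle-m-\chi\langle d_i\rangle$, satisfies

$$|\varepsilon_i|\le Ck_i,\qquad|\varepsilon_i-\mathcal B(d_i,d_i)|\le Ck_i\|d_i\|.\tag{2.9}$$

Here $\mathcal B$ is a symmetric bilinear form on functions of $\sigma$, independent of $i$, with $|\mathcal B(g,g')|\le C\|g\|\|g'\|$. By Lemma 2(i), the penalty in (2.6) contributes only negligible terms to the following identities.

In the classical case $\langle\sigma_i\rangle=\langle\phi'(m+d_i)\rangle$. The function $\phi'(m+d)-m-\chi d$ is $O(\min(d^2,|d|))$. It differs from $\phi'''(m)d^2/2$ by $O(|d|\min(d^2,|d|))$. Since $\min(d^2,|d|)\le4\delta|d|+2(|d|-2\delta)_+$, we obtain (2.9) with $\mathcal B(g,g')=\phi'''(m)\langle gg'\rangle/2$.

In the quantum case it suffices, by the Schwarz inequality, to prove (2.9) in each real low eigenvector $\psi$. Let $E$ be its energy. Define the lowering operator $a_i$ and $n_i=a_i^\dagger a_i$ by

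$$1-2n_i=m\sigma_i^z+\Delta\sigma_i^x,\qquad a_i+a_i^\dagger=\Delta\sigma_i^z-m\sigma_i^x .$$

Then $\sigma_i=m(1-2n_i)+\Delta(a_i+a_i^\dagger)$. The terms of $H$ involving site $i$ are $2n_i-1-d_i\sigma_i$. Commuting with $a_i$ gives

$$(H_1-E+2)a_i\psi=\Delta d_i\psi-2d_i(ma_i+\Delta n_i)\psi.\tag{2.10}$$

The resolvent $\mathcal R=(H_1-E+2)^{-1}$ has norm at most one. Therefore $\|a_i\psi\|\le C\|d_i\|$, and consequently

$$\|d_in_i\psi\|=\|d_ia_i\psi\|\le Ck_i,\qquad\langle n_i\rangle\le C\min(1,\|d_i\|^2)\le Ck_i .$$

Using (2.10) again, $a_i\psi=\Delta\mathcal Rd_i\psi+O(k_i)$. The inner product of (2.10) with $\psi$ yields

$$\varepsilon_i=-2m\langle n_i\rangle-2m\Delta\langle d_ia_i\rangle-2\Delta^2\langle d_in_i\rangle .$$

The last term is at most $2\|n_i\psi\|\|d_in_i\psi\|\le Ck_i\|d_i\|$ in absolute value. Thus (2.9) holds with $\mathcal B(g,g')=-2m\Delta^2(g\psi,(\mathcal R+\mathcal R^2)g'\psi)$.

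In both cases we now have

$$\langle\sigma\rangle-m\mathbf 1=\chi\xi\langle\mathbf v\rangle-\chi\alpha\langle\sigma\rangle+\varepsilon.\tag{2.11}$$

Multiplication by $\xi^{\mathsf T}/N$ gives

$$(1-\chi-\chi Q)\langle\mathbf v\rangle=mQe_1-\chi\alpha\langle\mathbf m\rangle+\xi^{\mathsf T}\varepsilon/N.\tag{2.12}$$

Hence $N|\langle\mathbf v\rangle|^2\le C(p+\delta^2\Theta)$. Each $m_\mu$ has variance at most $C/N$ by Lemma 3. It follows that $\Theta\le Cp$ and $|\varepsilon|\le C\delta\sqrt p$.

The first component of (2.12), with the variance bound, now shows that $\|v_1\|\le C\delta\sqrt\alpha$. So $\|d_i-\eta_i\cdot\mathbf m_\perp\|\le C\delta\sqrt\alpha$. The matrix $\Lambda_{\nu\lambda}=\mathcal B(m_\nu,m_\lambda)$, $\nu,\lambda\ge2$, has trace norm at most $C\langle|\mathbf m_\perp|^2\rangle\le C\alpha$. By (2.9),

$$\sum_i|\varepsilon_i-\eta_i^{\mathsf T}\Lambda\eta_i|\le C\delta p .$$

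Thus $\varepsilon_i$ is nearly an even function of $\eta_i$, which makes it nearly orthogonal to the patterns. Indeed, for a unit vector $v$, split $\eta_i\cdot v$ into $[\eta_i\cdot v]$ and the rest. By (2.5), the last display and (2.3),

$$\Big|\frac1N\sum_i(\eta_i\cdot v)\varepsilon_i\Big|\le C\ell^2\alpha^{3/2}+C\ell\delta\alpha+\frac{C\sqrt p\,|\varepsilon|}N\le C\ell\delta\alpha .$$

The remaining components of (2.12) therefore read $(1-\chi-\chi\tilde Q)\langle\mathbf m_\perp\rangle=mb+O(\ell\delta\alpha)$. Expanding the inverse proves the first formula in (2.8). Substitution in (2.11) proves the second. ∎

### 2.4 Expansion of the free energy

We attach two statistics to each pattern:

$$Z_\mu=\frac{N(Q^2)_{\mu\mu}-p}{\sqrt{2p}},\qquad Y_\mu=\frac{N\big[(Q^3)_{\mu\mu}-2\alpha(Q^2)_{\mu\mu}+\alpha^2\big]}{\sqrt{2p\alpha}}.\tag{2.13}$$

They measure the mean and the variance of the crosstalk field along pattern $\mu$. Neither depends on the state. Define the remainder $R_\mu$ by

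$$-F_\mu=\frac{m^2}{1-\chi}\sqrt{\frac p2}\,\big(Z_\mu+\gamma\sqrt\alpha\,Y_\mu+R_\mu\big).\tag{2.14}$$

The remainder is large, but we shall see that it is nearly the same for all competing memories.

For a function $g$ of $\eta$ and an entry $e=(i,\nu)$, let $D_eg$ be the change in $g$ when that entry is reversed. Write $|Dg|^2=\sum_e(D_eg)^2$, and put

$$s=\alpha^{2/3},\qquad s_1=\alpha^{3/2}+N^{-2/5}.$$

**Lemma 5.** *For good patterns, $|DR_1|\le s$. In the quantum case, $|D(R_1(\Delta)-R_1(\Delta'))|\le Cs_1$ whenever $|\Delta-\Delta'|\le\alpha^4$.*

*Proof.* As a function of a real matrix $\eta$, $-F_1$ has gradient $\Gamma=\langle\sigma\mathbf m_\perp^{\mathsf T}\rangle$. Its connected part $\operatorname{Cov}(\sigma)\eta/N$ has Frobenius norm at most $C\sqrt\alpha$, by Lemma 3. Lemma 4 then gives, in that norm,

$$\Gamma=\frac{m^2}{1-\chi}\Big[\mathbf 1b^{\mathsf T}+\gamma\,\mathbf 1(\tilde Qb)^{\mathsf T}+\gamma\,\eta bb^{\mathsf T}\Big]+O(\ell\delta\sqrt{p\alpha}).\tag{2.15}$$

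To pass to finite differences, let $\eta_e$ vary over $[-1,1]$ and put $\omega_\nu=\langle m_\nu^2\rangle+1/N$. Lemma 3 gives $\mathcal X(\sigma_im_\nu)\le C\omega_\nu$ and $\mathcal X(m_\nu^2)\le C\omega_\nu/N$. By the Schwarz inequality for $\mathcal X$,

$$|\partial_e\omega_\nu|\le\frac2N\langle|m_\nu|\rangle+\sqrt{\mathcal X(\sigma_im_\nu)\,\mathcal X(m_\nu^2)}\le\frac{C\omega_\nu}{\sqrt N}.$$

So $\omega_\nu$ changes by at most a constant factor. Since $-\partial_e^2F_1=1/N+\mathcal X(\sigma_im_\nu)$, we get

$$-D_eF_1=-2\eta_e\Gamma_e+O(\omega_\nu).\tag{2.16}$$

By (2.2), (2.7) and (2.8), these errors satisfy

$$\sum_e\omega_\nu^2\le CN\Big(\sum_\nu b_\nu^4+\alpha^4+\frac p{N^2}\Big)\le Cps_1^2 .$$

Next, $(Q^2)_{11}=|b|^2$ and $(Q^3)_{11}=b^{\mathsf T}\tilde Qb$. Direct calculation gives

$$D_e\big(\tfrac N2|b|^2\big)=-2\eta_eb_\nu+\tfrac2N,$$

$$D_e\big(\tfrac N2b^{\mathsf T}\tilde Qb\big)=-2\eta_e\big[(\tilde Qb)_\nu+b_\nu(\eta b)_i\big]+2b_\nu^2+\tfrac4N\big[(\eta b)_i-\eta_eb_\nu\big].$$

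In each formula the terms after the first have sum of squares at most $CpN^{-4/5}$. The first terms match (2.15). The term $2\alpha(Q^2)_{11}$ in (2.13) contributes $O(\alpha)$ to $|DR_1|$. Hence $|DZ_1|+|DY_1|\le C$, and

$$|DR_1|\le C(\ell\delta\sqrt\alpha+s_1+\alpha)\le s .$$

For the second assertion, take a matrix $V$ with $\|V\|_F=1$. Then $\operatorname{tr}V^{\mathsf T}\Gamma=\langle A\rangle$, where $A=\sigma^{\mathsf T}V\eta^{\mathsf T}\sigma/N$. Lemma 3 gives $\mathcal X(A)\le C$, so

$$|\partial_\Delta\langle A\rangle|^2\le C\,\mathcal X\Big(\sum_i\sigma_i^x\Big)=C\,\partial_\Delta\Big\langle\sum_i\sigma_i^x\Big\rangle .$$

Integration yields $\|\Gamma(\Delta)-\Gamma(\Delta')\|_F\le C\sqrt{N|\Delta-\Delta'|}$. In the quantum case the factor $m^2/(1-\chi)$ in (2.14) equals one. The assertion now follows from (2.16) and $|DY_1|\le C$. ∎

### 2.5 The lowest memories

Define $\theta\sim\sqrt{2\log p}$ by $pe^{-\theta^2/2}=\sqrt{2\pi}\,\theta$, and put $x_\mu=\theta(Z_\mu-\theta)$. Let $\Phi$ be the standard normal distribution function.

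**Lemma 6.** *The points $(x_\mu,Y_\mu)$ converge in law, on every half-plane $x\ge x_0$, to the Poisson process of intensity $e^{-x}dx\,d\Phi(y)$. The same holds if all pairs $(Z_\mu,Y_\mu)$ are first rotated through a deterministic angle, which may depend on $N$.*

The proof is in Appendix C. In particular, for deterministic $u$ and $v$,

$$\max_\mu(uZ_\mu+vY_\mu)=\sqrt{u^2+v^2}\,\big(\theta+O_{\mathbb P}(1/\theta)\big).\tag{2.17}$$

**Lemma 7.** *For each state there is a nonrandom number $\bar R$ such that, with probability tending to one,*

$$|R_\mu-\bar R|^2\le Cs^2(2\log\theta-x_\mu)\qquad\text{for all }\mu.\tag{2.18}$$

*In the quantum case this holds simultaneously for all $\Delta\in I$ if $s$ is replaced by $s_*=s\sqrt\ell+s_1\sqrt{\log N}$.*

*Proof.* A competing memory has $Z_\mu$ close to $\theta$. We therefore use the tilted law $\mathbb P_\theta\propto e^{\theta Z_1}\mathbb P$, and take $\bar R=\mathbb E_\theta R_1$.

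For $0<u<1/2$, comparison with a Gaussian gives $\mathbb Ee^{uNb_\nu^2}\le(1-2u)^{-1/2}$. Hence $\mathbb Ee^{\theta Z_1}\le Ce^{\theta^2/2}$ and $\mathbb Ee^{2\theta Z_1}\le N^C$. By the Jensen and Schwarz inequalities, negligible events remain negligible under $\mathbb P_\theta$.

Under $\mathbb P_\theta$, the matrix $\eta$ is an Ising model without field whose couplings at each site have absolute sum at most $1/2$. Every such model satisfies

$$\|g-\mathbb E_\theta g\|_q\le C\sqrt q\,\big\||Dg|\big\|_q\qquad(q\ge2),$$

by Proposition 1.1 of Götze, Sambale and Sinulis [13]. We always have $|R_1|\le N^C$. Lemma 5 therefore shows that $S_\mu=|R_\mu-\bar R|$ obeys

$$\|S_1\|_q\le Cs\sqrt q\qquad(2\le q\le\log^2N).\tag{2.19}$$

Put $G_\mu=c\min(S_\mu^2/s^2,\log^2N)$. Then $\mathbb E_\theta e^{G_1}\le2$, and exchangeability gives

$$\mathbb E\sum_\mu e^{x_\mu+G_\mu}=pe^{-\theta^2}\,\mathbb Ee^{\theta Z_1}\,\mathbb E_\theta e^{G_1}\le C\theta .$$

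With probability $1-O(1/\theta)$ we thus have $G_\mu\le2\log\theta-x_\mu$ for all $\mu$. By (2.17) we may assume $x_\mu\ge-3\theta^2$ for all $\mu$. The minimum in $G_\mu$ is then attained by its first argument, and (2.18) follows.

For the uniform statement let $S_\mu=\sup_\Delta|R_\mu(\Delta)-\bar R(\Delta)|$. Take a coarse grid of spacing $\alpha^4$ and a fine grid of spacing $N^{-C-1}$, where $|\partial_\Delta R_1|\le N^C$. Apply (2.19) at the coarse points. Apply the second part of Lemma 5 in the same way to the difference between each fine point and the nearest coarse point.

The $L^q$ norm of a maximum of $n$ variables is at most $e$ times their largest $L^{q'}$ norm, where $q'=\max(q,\log n)$. Hence

$$\|S_1\|_q\le C\big(s\sqrt{q+\ell}+s_1\sqrt{q+\log N}\big)\le Cs_*\sqrt q ,$$

and the preceding argument applies. ∎

## 3. Number of Patterns up to Order $N/\log N$

Define

$$\Pi(t)=\int\frac{d\Phi(y)}{\Phi(y)+e^{t^2/2-ty}\,\Phi(t-y)}.\tag{3.1}$$

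We have $\Pi(0)=1$, $0<\Pi(t)<1$ for $t>0$, and $\Pi(t)\to0$ as $t\to\infty$.

**Theorem 1.** *Suppose that $p\ge\sqrt N$ and $\alpha\log N\to K\in[0,\infty)$. Fix two states with parameters $\gamma$ and $\gamma'$, and put $t=\sqrt{2K}\,|\gamma-\gamma'|$.*

*(a) In each state $\max_\mu w_\mu\to1$ in probability. The probability that the two states select the same memory tends to $\Pi(t)$.*

*Suppose further that the two states are the ground states at fields $\Delta_1<\Delta_2$.*

*(b) With probability $\Pi(t)+o(1)$, one memory has weight $1-o(1)$ uniformly on $[\Delta_1,\Delta_2]$. With probability $1-\Pi(t)+o(1)$, the ground state is split at some field in this interval. The gap in the symmetric sector is then at most $e^{-cN}$ at that field.*

*(c) The number of memories whose weight exceeds $1/2$ somewhere in the interval converges in law to a random variable of mean $1+t/\sqrt\pi$.*

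*Proof.* By (2.14), the memories are ranked by the scores

$$x_\mu+\gamma\theta\sqrt\alpha\,Y_\mu+\theta(R_\mu-\bar R),$$

and $\theta\sqrt\alpha\to\sqrt{2K}$. Since $\alpha\log N$ is bounded, $\theta s_*=O((\log N)^{-1/10})$. By Lemma 7 the last term is $o(1)(1+|x_\mu|)$, uniformly in $\mu$ and, in the quantum case, in $\Delta$.

Let $u_*$ be an upper bound for $\gamma\theta\sqrt\alpha$. Formula (2.17) with $(u,v)=(1,\pm2u_*/\theta)$ gives $\max_\mu(x_\mu+2u_*|Y_\mu|)=O_{\mathbb P}(1)$. Each score is therefore at most $O_{\mathbb P}(1)+x_\mu/2+o(1)|x_\mu|$, so points with very negative $x_\mu$ cannot compete.

Let $(x_j,y_j)$ be the Poisson process of Lemma 6. The leading scores thus converge, jointly for the two states and uniformly in $\Delta$, to the lines

$$x_j+uy_j,\qquad u=\sqrt{2K}\,\gamma.\tag{3.2}$$

A difference $\log^2N$ in free energy is $o(1)$ on this scale. By Lemma 2(ii), a line that is strictly highest carries weight $1-o(1)$. At a given $u$ the highest line is almost surely unique.

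The map $(x,y)\mapsto(x+uy-u^2/2,\,y-u)$ preserves the intensity. We may therefore take the two values of $u$ to be $0$ and $t$. The points that beat $(x,y)$ at either value have total intensity $e^{-x}\int\max(1,e^{t(y'-y)})\,d\Phi(y')$. The probability that one line is highest at both values is thus

$$\iint e^{-x}\exp\Big(-e^{-x}\!\int\max(1,e^{t(y'-y)})\,d\Phi(y')\Big)\,dx\,d\Phi(y)=\Pi(t).$$

This integral is the concurrence probability of Smith's max-stable process, computed in [12]. Part (a) follows.

If one line is highest at both ends, linearity makes it highest throughout, by a positive margin. Otherwise the two ends select different memories. The sets $\{\Delta:w_\mu>1/2\}$ are relatively open and disjoint, so they cannot then cover the interval. Together with Lemma 2(iii), this proves (b).

Almost surely each line is either strictly highest somewhere or strictly below the upper envelope on the whole interval. The number in (c) therefore converges to one plus the number of corners of the envelope. By the invariance above, corners occur at a constant rate in $u$. At $u=0$ this rate is

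$$\int e^{-2x}e^{-e^{-x}}dx\iint(y'-y)_+\,d\Phi(y)\,d\Phi(y')=\frac1{\sqrt\pi}.$$

This proves (c). ∎

For $0<K<\infty$, the theorem gives an exact correspondence between field and temperature. The quantum and classical networks select the same memory with probability tending to one if and only if their susceptibilities agree. Writing $x=m/T$ for the classical network, this condition is

$$T=\frac{\tanh x}x,\qquad\Delta^2=\frac{2x}{\sinh2x}.\tag{3.3}$$

Lazarević's inequality $(\sinh x/x)^3>\cosh x$ shows that $\Delta<T$ all along this curve. For example, $T=0.5$ corresponds to $\Delta\simeq0.408$. In this regime the identification $\Delta=T$ therefore selects different memories with positive limiting probability.

## 4. Number of Patterns beyond Order $N/\log N$

**Theorem 2.** *Suppose that $\alpha\log N\to\infty$ and $\alpha\le\alpha_0$. Fix two states with $\gamma\ne\gamma'$, and suppose that $\alpha\le c|\gamma-\gamma'|^{12}$. Then their weights satisfy*

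$$\sum_\mu w_\mu w'_\mu\to0\qquad\text{in probability.}$$

*If both are ground states then, with probability tending to one, there is a field between them at which the ground state is split and the gap in the symmetric sector is at most $e^{-cN}$.*

*Proof.* Put $X_\mu=Z_\mu+\gamma\sqrt\alpha\,Y_\mu+R_\mu-\bar R$, and define $X'_\mu$ in the same way for the second state. Let $\kappa=\alpha^{1/6}$. Lemma 7 and the inequality of arithmetic and geometric means give

$$|R_\mu-\bar R|\le\kappa(\theta-Z_\mu)+C\alpha^{7/6}\theta+\frac{2\kappa\log\theta}\theta .$$

Since $\alpha\theta^2\to\infty$, both the last term and $1/\theta$ are $o(\alpha\theta)$. Thus $X_\mu$ lies between two affine functions of $(Z_\mu,Y_\mu)$, in which $Z_\mu$ has coefficient $1\pm\kappa$. We apply (2.17) to these functions, using

$$\sqrt{(1\pm\kappa)^2+\gamma^2\alpha}\mp\kappa=1+\tfrac12\gamma^2\alpha+O(\alpha^{7/6}).$$

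The result is

$$\max_\mu X_\mu=\theta+\alpha\theta\big[\tfrac12\gamma^2+O(\alpha^{1/6})+o_{\mathbb P}(1)\big].$$

The same formula holds for $X'_\mu$ with $\gamma'$, and for $(X_\mu+X'_\mu)/2$ with $(\gamma+\gamma')/2$. Hence, for all $\mu$ simultaneously,

$$(\max X-X_\mu)+(\max X'-X'_\mu)\ge\alpha\theta\big[\tfrac14(\gamma-\gamma')^2-C\alpha^{1/6}-o_{\mathbb P}(1)\big].$$

By hypothesis the bracket is bounded below by a positive constant, with probability tending to one. Every memory then lies more than $\log^2N$ above the minimum free energy in at least one of the two states. Lemma 2(ii) gives the first assertion.

In particular, no memory has weight above $1/2$ in both states. The second assertion follows by continuity and Lemma 2(iii), as in §3. ∎

At a fixed small load, an interval $I$ of positive length contains $c\alpha^{-1/12}$ disjoint subintervals to which Theorem 2 applies. With probability tending to one, the ground state is thus split at no fewer than this many distinct fields.

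## 5. Summary and Discussion

Two statistics of the patterns control the ranking of the memories. The first is independent of the state. The second is smaller by a factor $\sqrt\alpha$ and enters with the coefficient $\chi/(1-\chi)$. Since the leading memories are separated by only $1/\sqrt{\log p}$ standard deviations, the second statistic matters once $\alpha\log N$ is of order one.

This gives a range of validity for the conclusions of [4]. For $\sqrt N\le p\ll N/\log N$, field and temperature select the same memory, and no superposition of different memories occurs at any field in $I$. At a fixed small load, the selected memory changes repeatedly as the field is lowered, and at some fields the ground state is a macroscopic superposition. These changes do not show in the free energy per spin. They matter for quantum annealing, which stays in the symmetric sector and so meets exponentially small gaps inside the retrieval phase.

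Some questions remain. Theorem 1(c) suggests that the number of crossings at fixed $\alpha$ grows as $\sqrt{\log N}$, but we have proved only a lower bound that is independent of $N$. We have not decided whether the correspondence (3.3) survives when $\alpha\log N\to\infty$. We also give no lower bound on the gap.

## Appendix A: Localization near the Patterns

*Proof of Lemma 1.* The norm bound in (2.2) is the standard estimate for a sample covariance matrix [14, Theorem 4.6.1]. The bound on the entries is Hoeffding's inequality.

The left side of (2.3) is convex in $v$, and the unit ball lies in the convex hull of $5^p$ vectors of length two. For each such vector, the sub-Gaussian tail of $\xi_1\cdot v$ gives $\mathbb E\exp[c(|\xi_1\cdot v|-\ell)_+^2]\le1+\alpha$. Markov's inequality and a union bound prove (2.3).

For (2.4) and (2.5), take $v$ in a $\sqrt\alpha$-net of size $e^{Cp\ell}$. Test the matrix in (2.5) on unit vectors $v'$ in a $1/4$-net. The summands in (2.5) have mean zero, being odd in $\eta_i$. Bernstein's inequality bounds the two deviations on the nets by $C\sqrt{\ell\alpha}$ and $C\ell\sqrt{\ell\alpha}$. Moving $v$ by $\sqrt\alpha$ changes them by at most $C\sqrt\alpha$ and $C\ell^2\sqrt\alpha$. The last bound uses (2.2), (2.3) and $(\eta_i\cdot v')^2\le2\ell^2+2(|\eta_i\cdot v'|-\ell)_+^2$. ∎

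*Proof of Lemma 2.* Let $\rho(y)$ be the distance from $y\in\mathbb R^p$ to the set $\{\pm me_\mu\}$, and put

$$U(y)=\tfrac12|y|^2-\frac1N\sum_i\phi(\xi_i\cdot y),\qquad f=\tfrac12m^2-\phi(m).$$

We first prove

$$U(y)\ge f+c\rho(y)^2-C\ell\sqrt\alpha.\tag{A.1}$$

For $h=\xi_1\cdot y$, we have

$$\mathbb E(h^2-m^2)^2=(|y|^2-m^2)^2+2\Big(|y|^4-\sum_\mu y_\mu^4\Big)\ge c(m+|y|)^2\rho(y)^2 .$$

To check the inequality when $|y|\ge m/2$, use $\rho^2\le2(|y|-m)^2+3(|y|^2-\max_\mu y_\mu^2)$. When $|y|<m/2$, the first term suffices. Hypercontractivity and the Schwarz inequality now give $\mathbb E(|h|-m)^2\ge c\rho(y)^2$. By (2.2) and (2.4), this mean differs from the empirical mean over sites by at most $C\ell\sqrt\alpha(1+|y|^2)$. Finally, $h^2/2-\phi(h)\ge f+c(|h|-m)^2$ for all real $h$, and (A.1) follows.

A product trial state with magnetization $m\xi^1$ gives $F_1\le Nf+1$.

*Classical case.* The Gaussian transformation introduces a vector $y$ with weight $(\beta N/2\pi)^{p/2}e^{-\beta NU(y)}$. Given $\sigma$, this vector is Gaussian with mean $\mathbf m$ and mean square deviation $T\alpha\ll r^2$. By (A.1), the configurations with $\rho(\mathbf m)>r$ have total Boltzmann weight at most $e^{-\beta N(f+cr^2)}$. All configurations together have weight at most $e^{-\beta N(f-C\ell\sqrt\alpha)}$, so the penalized ones are negligible for $H_1$. This proves (i). Part (ii) follows because $m_\mu\ge m_*/2$ has probability at most $e^{-\beta(F_\mu-\min_\nu F_\nu)}$.

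*Quantum case.* Let $g_y(\sigma)^2$ be the density at $y$ of the Gaussian with mean $\mathbf m(\sigma)$ and covariance $1/N$. Diagonalizing single spins shows that

$$\tfrac N2|y|^2-Ny\cdot\mathbf m-\Delta\sum_i\sigma_i^x\ge NU(y).$$

Multiply by $g_y$ on the left and on the right, and integrate over $y$. Since $\int g_y\sigma_i^xg_y\,dy=e^{-|\xi_i|^2/2N}\sigma_i^x$, the left side becomes at most $H+p$. Thus

$$H\ge N\big[f+c\rho(\mathbf m)^2-C\ell\sqrt\alpha\big].\tag{A.2}$$

The same bound holds for $H_1$ with $\rho$ replaced by $|\mathbf m-me_1|$, and the following argument applies to it unchanged.

Let $\psi$ be a real eigenvector with energy $E\le Nf+3$, and let $\sigma^i$ denote $\sigma$ with spin $i$ reversed. For any real function $g$, a double commutator gives

$$(g\psi,(H-E)g\psi)\le\frac\Delta2\sum_\sigma\psi(\sigma)^2\sum_i\big(g(\sigma)-g(\sigma^i)\big)^2.\tag{A.3}$$

Put $h=N^{-1/2}$. One spin flip moves $\mathbf m$ by at most $2\sqrt\alpha\,h$. For $u\ge r/4$, let $g$ rise linearly from 0 at $\rho=u$ to 1 at $\rho=u+h$. Then (A.2) and (A.3) give

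$$\operatorname{Prob}(\rho\ge u+h)\le C\alpha r^{-2}\operatorname{Prob}(\rho\ge u-h).$$

Iterating $r/4h$ times proves (i).

For (ii), take the ground state of $H$ and $g=\mathbb 1\{m_\mu\ge m_*/2\}$. The right side of (A.3) is negligible by (i). Since $H=H_\mu$ on the support of $g$, the left side is at least $(F_\mu-\min_\nu F_\nu-2/N)\|g\psi\|^2$. This proves (ii).

For (iii), choose a set $\mathcal S$ of memories with total weight in $[1/4,3/4]$, and put $u(\sigma)=\max_{\mu\in\mathcal S}|m_\mu|$. One flip changes $u$ by at most $2/N$. On the strip $|u-m_*/2|\le m_*/4$ we have $\rho\ge m_*/4$, so $H-E\ge cN$ on functions supported there.

Repeat the iteration with nested trapezoidal functions of $u$ and step $C_1/N$, where $C_1$ is large. Each step gains a factor $C/C_1^2$, and there are $cN$ steps. Hence $|u-m_*/2|\le2/N$ has probability at most $e^{-cN}$.

Now let $g$ be $\mathbb 1\{u\ge m_*/2\}$ minus its mean. Then $g\psi$ is symmetric, is orthogonal to $\psi$, and has norm bounded below. By (A.3) its excitation energy is at most $CNe^{-cN}$. ∎

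## Appendix B: Fluctuations by the Trotter Decomposition

We prove Lemma 3. Local convexity was used for the classical model by Bovier and Gayrard [2], and the splitting of the variance follows Bauerschmidt and Bodineau [17].

This appendix and the proof of Lemma 2(i) use only the norm bound in (2.2), the bounds (2.3) and (2.4), and $|\xi_i|^2\le p$. These survive the change of one entry, so the last sentence of the lemma needs no separate proof.

**Auxiliary fields.** Divide the time circle of length $\beta$ into $M$ slices of width $\tau=\beta/M$. In the quantum case $M\to\infty$ at fixed $N$, and all estimates are uniform in large $M$. In the classical case $M=1$.

Introduce $y_k=\mathbf m(\sigma_k)+g_k/\sqrt{\tau N}$ for each slice $k$, with independent standard Gaussian vectors $g_k$. Let $\mathsf P$ be the joint law of the spins and $y$. It contains the penalty factor

$$P=\exp\big(-\tau N\,\#\{k:m_1(\sigma_k)<m_*/2\}\big).$$

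Without this factor, and given $y$, the sites are independent ferromagnetic rings in the fields $h_{ik}=\xi_i\cdot y_k$. Let $z_{ik}$ and $c_i(k,l)$ be their means and covariances, and let $t_{kl}$ be distance on the time circle.

**A single ring.** For arbitrary fields,

$$0\le c_i(k,l)\le2e^{-2\Delta t_{kl}}.\tag{B.1}$$

Indeed, neighbouring slices have coupling $B$ with $\tanh B=e^{-2\tau\Delta}$. Summing out a spin in a field $h$ between couplings $B_1$ and $B_2$ produces a coupling $B'$ with

$$e^{4B'}=\frac{\cosh2h+\cosh2(B_1+B_2)}{\cosh2h+\cosh2(B_1-B_2)}.$$

This is largest at $h=0$, so $0\le\tanh B'\le\tanh B_1\tanh B_2$. Two spins with total coupling $B''\ge0$ have covariance between $0$ and $\tanh B''$ in any fields. Reducing the two arcs between $k$ and $l$ proves (B.1).

Let $D_{ik}$ be the maximum of $|\tau\sum_{l\in J}(h_{il}-m)|$ over intervals $J$ within distance $2L$ of $k$. Put $\zeta=\min(m_*,1-\chi)/4$. There are constants $L$ and $\zeta'>0$ such that

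$$D_{ik}\le\zeta'\quad\Longrightarrow\quad z_{ik}\ge m-\zeta,\qquad\chi_{ik}:=\tau\sum_lc_i(k,l)\le\chi+\zeta.\tag{B.2}$$

In the classical case this is the continuity of $\phi'$ and $\phi''$. In the quantum case, let $u_l$ be the partial sums of $\tau(h_{il}-m)$ along an interval of $n$ slices. Its transfer matrix is

$$\prod_{l=1}^n\Big(e^{u_{l-1}\sigma^z}e^{\tau\Delta\sigma^x}e^{-u_{l-1}\sigma^z}e^{\tau m\sigma^z}\Big)\,e^{u_n\sigma^z}.$$

Each factor equals $1+\tau(\Delta\sigma^x+m\sigma^z)+O(\tau\zeta'+\tau^2)$. The product is thus within $C_L(\zeta'+\tau)$ of $e^{n\tau(\Delta\sigma^x+m\sigma^z)}$.

When $n\tau\ge L$, the latter matrix is a positive matrix of rank one, up to relative errors $Ce^{-2L}$ in its entries. Hence, for $t_{kl}\le L$, the law of $(\sigma_{ik},\sigma_{il})$ is within $Ce^{-2L}+C_L(\zeta'+\tau)$ of its value in the single-spin ground state, whatever the fields elsewhere. That state has mean $m$ and covariance $\Delta^2e^{-2|t|}$, whose integral is $\chi$. We use (B.1) for $t_{kl}>L$. Choosing first $L$ and then $\zeta'$ proves (B.2).

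**Restriction to a convex set.** Let $\mathcal K$ be the convex set of $y$ such that $\sum_iD_{ik}^2\le\delta^2N$ for every $k$.

By Lemma 2(i) and Markov's inequality, the total time during which $|\mathbf m-me_1|>r$ is at most $r^2$, except with negligible probability. The spins then contribute at most $CLr\sqrt N$ to $(\sum_iD_{ik}^2)^{1/2}$.

For the noise, cover the circle by $O(\beta)$ windows of length $6L$. In each window the corresponding norm has mean at most $C\sqrt{Lp}$, by Doob's inequality. By (2.2) it is a $C\sqrt L$-Lipschitz function of the $g_k$. Gaussian concentration shows that $\mathsf P(\mathcal K^c)$ is negligible.

Define $\mathsf P'$ by replacing the factor $P$ with the indicator of $\mathcal K$. On $\mathcal K$, for each $k$, at most $C\delta^2N$ sites violate the hypothesis of (B.2). By Hoeffding's inequality, $\mathsf P'(m_1(\sigma_k)<m_*/2)\le e^{-cN}$. So $1-P$ has negligible mean under $\mathsf P'$. Both $\mathsf P$ and $\mathsf P'$ are therefore negligibly close in total variation to $\mathsf P(\,\cdot\mid\mathcal K)$, and we may work with $\mathsf P'$.

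**Convexity.** Since $c_i\ge0$, the Hessian of minus the logarithm of the density of $y$, evaluated on $(v_k)$, is at least

$$\tau\sum_k\Big[N|v_k|^2-\sum_i\chi_{ik}(\xi_i\cdot v_k)^2\Big]\ge c\,\tau N\sum_k|v_k|^2 .$$

Here we used (B.2) and (2.2) for the regular sites. The exceptional sites have $\chi_{ik}\le C$ by (B.1), so by (2.3) they contribute at most $CN(\ell^2\delta^2+\alpha)|v_k|^2$.

The Brascamp–Lieb inequality [16] states that a density on a convex set whose negative logarithm has Hessian at least $\lambda$ satisfies $\operatorname{Var}G\le\lambda^{-1}\mathsf E|\nabla G|^2$. Apply it to a function $G$ of the means $z_k$, and put $V_k=\partial G/\partial z_k$. By (B.1),

$$\operatorname{Var}G\le\frac C\tau\,\mathsf E\sum_l\Big(\tau\sum_ke^{-2\Delta t_{kl}}|V_k|\Big)^2.\tag{B.3}$$

For $G=v\cdot z_1$ this is at most $C|v|^2$. The conditional variance of $v\cdot\sigma_1$ is at most $|v|^2$. This proves the first bound in (2.7).

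For the second bound we may remove the diagonal of $W$. Let $A_k=\sigma_k^{\mathsf T}W\sigma_k$ and $\bar A=M^{-1}\sum_kA_k$. Then $\mathcal X(\sigma^{\mathsf T}W\sigma)$ is the limit of $\beta\operatorname{Var}\bar A$. The conditional mean of $\bar A$ has $V_k=2Wz_k/M$, so (B.3) bounds its variance by $C\beta^{-1}\mathsf E|Wz_1|^2$. Moreover,

$$\operatorname{Cov}(A_k,A_l\mid y)=4\sum_i(Wz_k)_i(Wz_l)_i\,c_i(k,l)+2\sum_{i,j}W_{ij}^2\,c_i(k,l)\,c_j(k,l).$$

By (B.1), the mean conditional variance of $\bar A$ is at most $C\beta^{-1}(\mathsf E|Wz_1|^2+\|W\|_F^2)$. Jensen's inequality replaces $z_1$ by $\sigma_1$ and completes the proof. ∎

## Appendix C: Poisson Limit

We prove Lemma 6 by computing factorial moments. Fix $k$, and put $A=N^{-1}\sum_{\nu>k}\xi^\nu(\xi^\nu)^{\mathsf T}$ and

$$W_1=\frac{A-\alpha}{\sqrt{2p}},\qquad W_2=\frac{A^2-(1+2\alpha)A+\alpha^2}{\sqrt{2p\alpha}}.$$

For $j\le k$, the variables $Z_j$ and $Y_j$ differ from the quadratic forms of $W_1$ and $W_2$ at $\xi^j$ only by terms containing an overlap $Q_{jl}$ with $l\le k$. These terms have $L^2$ norm $O(p^{-1/2})$. A direct second-moment calculation shows that the traces of $W_1,W_2$, and the Frobenius norms of their diagonals, are also $O(p^{-1/2})$ in $L^2$.

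The nonzero eigenvalues of $A$ are those of $1+\hat Q$, where $\hat Q$ is $Q$ restricted to indices above $k$. We have $\operatorname{tr}\hat Q=0$. For $n=2,3,4$, counting closed walks gives

$$p^{-1}\mathbb E\operatorname{tr}\hat Q^n=\alpha,\quad\alpha^2,\quad2\alpha^2+\alpha^3,$$

each with relative error $O(1/p)$. By interlacing, removing one pattern changes $\operatorname{tr}\hat Q^n$ by at most $C\|\hat Q\|^n$. The Efron–Stein inequality and $\mathbb E\|\hat Q\|^{2n}\le C\alpha^n$ then bound its variance by $Cp\alpha^n$. Substituting these moments gives $2\operatorname{tr}W_aW_b=\delta_{ab}+O(p^{-1/2})$ in $L^2$.

Now delete the diagonals, and rotate $(W_1,W_2)$ through the given angle. By hypercontractivity and (2.2), outside a negligible event,

$$\|W_a\|\le Cp^{-1/2},\qquad2\operatorname{tr}W_aW_b=\delta_{ab}+O(p^{-1/4}).\tag{C.1}$$

Outside such an event, the rotated pairs $(Z_j,Y_j)$ also agree with the two quadratic forms at $\xi^j$ up to $O(p^{-1/4})$. Given $A$, these $k$ pairs of forms are independent and identically distributed.

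Fix $A$ satisfying (C.1), and let $\epsilon$ be a vector of independent signs. Put $Z=\epsilon^{\mathsf T}W_1\epsilon$, $Y=\epsilon^{\mathsf T}W_2\epsilon$ and $\mathcal M(W)=\mathbb Ee^{\epsilon^{\mathsf T}W\epsilon}$. Let $W$ and $V$ be complex combinations of $W_1,W_2$ with coefficients at most $\log^3N$ in modulus. Symmetrizing in each sign, we find the directional derivative

$$\partial_V\mathcal M(W)=\tfrac12\,\mathbb E\Big[e^{\epsilon^{\mathsf T}W\epsilon}\sum_i\epsilon_i(V\epsilon)_i\big(1-e^{-4\epsilon_i(W\epsilon)_i}\big)\Big].$$

Outside a negligible event, $\max_i|(W\epsilon)_i|\le p^{-1/4}$. Also $\epsilon^{\mathsf T}VW\epsilon=\operatorname{tr}VW+O(p^{-1/4})$, and $|V\epsilon|$ and $|W\epsilon|$ are bounded by powers of $\log N$. The exceptional event is controlled by the Schwarz inequality and the Hanson–Wright bound $\mathcal M(2\operatorname{Re}W)\le e^{C\|W\|_F^2}$ [14, §6.2]. Since $\mathcal M(\operatorname{Re}W)\ge1$, we obtain

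$$\partial_V\mathcal M(W)=2\operatorname{tr}(VW)\,\mathcal M(W)+O(N^{-c})\,\mathcal M(\operatorname{Re}W).\tag{C.2}$$

Integrating (C.2) from $0$ to $\theta W_1$ gives $\mathbb Ee^{\theta Z}=(1+o(1))e^{\theta^2/2}$. Continue from $\theta W_1$ in an imaginary direction. The coefficient of $\mathcal M(W)$ then has nonpositive real part, so the error is not amplified. Under the law tilted by $e^{\theta Z}$, the characteristic function of $(Z-\theta,Y)$ is therefore within $O(N^{-c})$ of the standard Gaussian one, at frequencies up to $\log^2N$.

Add to both vectors an independent integrable noise of scale $\log^{-2}N$ whose characteristic function vanishes at higher frequencies. The two densities then differ uniformly by $O(N^{-c})$, so the total variation distance is $O(1/\log N)$. After the noise is removed, the distribution functions differ by $O(1/\log N)=o(1/\theta)$.

Writing $\tilde{\mathbb E}$ for the tilted mean, we conclude that

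$$p\,\mathbb P\big(\theta(Z-\theta)>x,\;Y\le y\big)=(1+o(1))\sqrt{2\pi}\,\theta\;\tilde{\mathbb E}\big[e^{-\theta(Z-\theta)};\ \theta(Z-\theta)>x,\;Y\le y\big]\longrightarrow e^{-x}\Phi(y).$$

This includes $y=\infty$ and is uniform over the matrices satisfying (C.1). By conditional independence, all joint factorial moments of the counts in rectangles converge to those of the Poisson process. ∎

## References

1. D. J. Amit, H. Gutfreund and H. Sompolinsky: Ann. Phys. **173** (1987) 30.
2. A. Bovier and V. Gayrard: Probab. Theory Relat. Fields **107** (1997) 61; Math. Phys. Anal. Geom. **1** (1998) 107.
3. M. Talagrand: Probab. Theory Relat. Fields **110** (1998) 177.
4. H. Nishimori and Y. Nonomura: J. Phys. Soc. Jpn. **65** (1996) 3780; arXiv:cond-mat/9603105.
5. M. Shcherbina and B. Tirozzi: arXiv:1201.5024.
6. K. Okajima and Y. Kabashima: arXiv:2411.02012.
7. C. Külske: J. Stat. Phys. **88** (1997) 1257.
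8. A. Bovier and D. M. Mason: Ann. Appl. Probab. **11** (2001) 91.
9. S. Knysh: Nat. Commun. **7** (2016) 12370; arXiv:1506.08608.
10. Y. W. Koh: arXiv:1803.08632.
11. F. Krzakala and O. C. Martin: Eur. Phys. J. B **28** (2002) 199.
12. C. Dombry, M. Ribatet and S. Stoev: arXiv:1503.05748, Example 6.
13. F. Götze, H. Sambale and A. Sinulis: arXiv:1801.06348.
14. R. Vershynin: *High-Dimensional Probability* (Cambridge University Press, 2018).
15. R. O'Donnell: *Analysis of Boolean Functions* (Cambridge University Press, 2014) Chap. 9.
16. H. J. Brascamp and E. H. Lieb: J. Funct. Anal. **22** (1976) 366.
17. R. Bauerschmidt and T. Bodineau: J. Funct. Anal. **276** (2019) 2582.
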